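# Sharp Variance Comparisons among Multiple Importance Sampling Schemes

Claude

*Autonomous unpublished manuscript*

*Abstract*: Six multiple importance sampling schemes, called N1, N2, N3, R1, R2 and R3, arise from standard ways of selecting and weighting $N$ proposal densities. Mukerjee and Elvira (2022) proved that the variance of N2 lies between those of N1 and N3, and is no smaller than that of R3. We strengthen this ordering in two ways. We show, for every $N$, that R2 never has a larger variance than N2. In fact, the excess variance of R2 over R3 is at most $2(1-1/N)^{N-1}$ times that of N2, and this constant is best possible for each $N$. We also show that the excess variance of N2 over N3 is between $1/N$ and $b_N$ times that of N1, for an explicit $b_N\le 3/4$. The lower constant is best possible for each $N$. The upper one is best possible for $N=2$ and in the limit, where it is about $0.5948$.

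*Key words*: balance heuristic; best constants; sampling with and without replacement; symmetric means.

## 1. Introduction

Importance sampling estimates an integral by averaging weighted draws from a proposal density. A single proposal seldom fits the integrand everywhere, and multiple importance sampling (MIS) therefore draws from several (Veach and Guibas, 1995; Owen and Zhou, 2000). The user must then decide how the proposals are selected and which mixture of them enters each weight.

Elvira et al. (2019) organized these choices into six schemes. The schemes N1, N2 and N3 select the $N$ proposals without replacement, while R1, R2 and R3 select them with replacement. Their variance comparisons involving N2 and R2 were confined to $N=2$. Mukerjee and Elvira (2022) corrected the variance formula for N2 and proved, for general $N$, that
$$\operatorname{var}(\hat I_{R1})=\operatorname{var}(\hat I_{N1})\ge \operatorname{var}(\hat I_{N2})\ge \operatorname{var}(\hat I_{R3})\ge \operatorname{var}(\hat I_{N3}),\qquad \operatorname{var}(\hat I_{R1})\ge \operatorname{var}(\hat I_{R2}). \tag{1}$$
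In related work, Medina-Aguayo and Everitt (2019) bounded the difference between the variances of R2 and R3, with constants that depend on upper and lower bounds for the proposal densities. Klebanov et al. (2026) extended the comparison of N1, R3 and N3 to mixture targets.

The inequalities (1) do not say how much of the advantage of N3 over N1 is obtained by N2. Nor do they compare N2 with R2, the two schemes whose weights use a random mixture of the proposals. To our knowledge, both matters have been settled only for $N=2$, where the answers can be read off the variance formulae.

The present work treats general $N$, for arbitrary integrands and proposals. First, we show that N2 always obtains at least a quarter of the variance reduction of N3 over N1, and at most a fraction $1-1/N$ of it. The best guaranteed fraction tends to a constant, about $0.405$, which we identify. Then we prove our main result, that R2 is never worse than N2, with a margin that is best possible for every $N$. The two chains in (1) are thereby joined. The main result rests on an inequality that runs opposite to the classical one of Hoeffding (1963): the mean of a sample drawn with replacement is compared with that of a sample of *random size* drawn without replacement, and the former has the smaller expected reciprocal.

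## 2. Selection strategies

Let $N\ge2$. The aim is to estimate $I=\int u(x)\,dx$ using proposal densities $q_1,\dots,q_N$ on a space $\mathcal X$. Indices $j=(j_1,\dots,j_N)$ are selected first. Given $j$, independent draws $X_n\sim q_{j_n}$, $n=1,\dots,N$, are taken. Two selection strategies are needed:

(a) Random selection with replacement (RSWR): $j$ is uniform on $\{1,\dots,N\}^N$.

(b) Random selection without replacement (RSWoR): $j$ is uniform on the permutations of $(1,\dots,N)$.

Deterministic selection gives N1 and N3 the same variances as RSWoR and needs no separate treatment. We assume that each $q_n$ is positive wherever $u\neq0$ and that $\int u^2/q_n<\infty$, so that all six estimators are unbiased with finite variance. Integrals containing $u$ are taken over $\{u\ne0\}$. We write
$$q(x)=(q_1(x),\dots,q_N(x)),\qquad \psi(x)=\frac1N\sum_{n=1}^Nq_n(x),$$
and abbreviate $\operatorname{var}(\hat I_{N1})$ to $V_{N1}$, and similarly for the other schemes.

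For $r\in(0,\infty)^N$ and $k=1,\dots,N$, define
$$h_k(r)=\binom Nk^{-1}\sum_{|b|=k}\frac{k}{\sum_{n\in b}r_n},\qquad h(r)=\frac1N\sum_{k=1}^Nh_k(r),\qquad h^*(r)=\frac1{N^N}\sum_j\frac{N}{r_{j_1}+\dots+r_{j_N}}, \tag{2}$$
where $b$ ranges over subsets of $\{1,\dots,N\}$ and $j$ over $\{1,\dots,N\}^N$. Each of these is the expected reciprocal of a sample mean, and is symmetric and homogeneous of degree $-1$. By convexity of the reciprocal, $h_1\ge h_k\ge h_N$. In particular,
$$h-h_N\ge (h_1-h_N)/N\ge0. \tag{3}$$

## 3. Index selection without replacement

Under RSWoR, the three estimators are
$$\hat I_{N1}=\frac1N\sum_{n=1}^N\frac{u(X_n)}{q_{j_n}(X_n)},\qquad \hat I_{N2}=\frac1N\sum_{n=1}^N\frac{u(X_n)}{\lambda_{nj}(X_n)},\qquad \hat I_{N3}=\frac1N\sum_{n=1}^N\frac{u(X_n)}{\psi(X_n)},$$
where $\lambda_{nj}$ is the arithmetic mean of $q_{j_n},\dots,q_{j_N}$. In the next result, the formula for N2 is Theorem 1 of Mukerjee and Elvira (2022), and the other two are due to Elvira et al. (2019).

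**Proposition 1.** *Under RSWoR,*
$$NV_{N1}=\int u^2h_1(q)-I^2,\qquad NV_{N2}=\int u^2h(q)-I^2,\qquad NV_{N3}=\int u^2h_N(q)-I^2-\Delta,$$
*where $\Delta=N^{-1}\sum_{n=1}^N\left(\int uq_n/\psi-I\right)^2$.*

All our claims of sharpness come from the following family.

**Example 1.** Let $\mathcal X=[0,2]$, and let $u$ be the indicator of $[0,1]$. Given $r\in(0,\infty)^N$ and $0<\varepsilon<1/\max_nr_n$, put
$$q_n(x)=\begin{cases}\varepsilon r_n&\text{if }0\le x\le1,\\ 1-\varepsilon r_n&\text{if }1<x\le2.\end{cases}$$
Then $I=1$, and $\int u^2f(q)=f(r)/\varepsilon$ for each function $f$ in (2). Also, $\Delta=N^{-1}\sum_n(r_n/\bar r-1)^2$, where $\bar r$ is the arithmetic mean of $r$. Note that $\Delta$ is free of $\varepsilon$. □

To state our first theorem, define for $0\le d\le1$
$$\rho_N(d)=\frac1{N(N-1)}\sum_{l=1}^{N-1}l\,\frac{N-(N-1)d}{N-ld},\qquad \eta_N(d)=d+\frac{d(1-d)}{1+(N-2)(1-d)}, \tag{4}$$
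and let
$$b_N=\max_{0\le d\le1}\frac{\rho_N(d)+\eta_N(d)}{1+\eta_N(d)}. \tag{5}$$

**Theorem 1.** (a) *For any integrand and any proposal densities $q_1,\dots,q_N$,*
$$\frac1N\,(V_{N1}-V_{N3})\;\le\; V_{N2}-V_{N3}\;\le\; b_N\,(V_{N1}-V_{N3}), \tag{6}$$
*and $b_N\le3/4$.*

(b) *For every $N$, the constant $1/N$ in* (6) *cannot be increased, and $b_N$ cannot be decreased by more than $1/\{4(N-1)\}$. The constant $b_2=3/4$ cannot be decreased at all.*

(c) *As $N\to\infty$, both $b_N$ and the best possible upper constant in* (6) *tend to*
$$b_\infty=\sup_{0<d<1}\frac1{1+d}\left[d+\frac{1-d}{d^2}\left\{\log\frac1{1-d}-d\right\}\right].$$

Numerical evaluation gives $b_\infty\approx0.5948$, reached near $d=0.625$.

The proof is in the appendix. The lower bound in (6) is immediate from (3). The upper bound needs more work because $\Delta$, unlike the other terms in Proposition 1, is not the integral of $u^2$ against a function of $q$. We bound $\Delta$ through the ratio of the harmonic and arithmetic means of the proposals, and then maximize $h$ with these two means held fixed. The maximization follows the idea of the equal variable method of Cîrtoaje (2007).

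## 4. Random index selection with replacement

Under RSWR, the estimators $\hat I_{R1}$ and $\hat I_{R3}$ are given by the same expressions as $\hat I_{N1}$ and $\hat I_{N3}$, and
$$\hat I_{R2}=\frac1N\sum_{n=1}^N\frac{u(X_n)}{\bar q_j(X_n)},\qquad \bar q_j=\frac1N\sum_{n=1}^Nq_{j_n}.$$
In our notation, the variance formulae of Elvira et al. (2019) read as follows; see also Proposition 2 of Mukerjee and Elvira (2022).

**Proposition 2.** *Under RSWR, $V_{R1}=V_{N1}$ and*
$$NV_{R2}=\int u^2h^*(q)-I^2-\Delta^*,\qquad NV_{R3}=\int u^2h_N(q)-I^2,$$
*where $\Delta^*\ge0$ is the expectation over $j$ of $N^{-1}\sum_{n=1}^N\left(\int uq_{j_n}/\bar q_j-I\right)^2$.*

Let
$$\theta_N=2(1-1/N)^{N-1}.$$
Thus $\theta_2=1$, $\theta_3=8/9$, and $\theta_N$ decreases to $2/e$. We now present our main result, whose proof is in the appendix.

**Theorem 2.** *For any integrand and any proposal densities $q_1,\dots,q_N$,*
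$$V_{R2}-V_{R3}\le\theta_N\,(V_{N2}-V_{R3}). \tag{7}$$
*For every $N\ge2$, the constant $\theta_N$ is the smallest possible. Consequently,*
$$V_{R1}=V_{N1}\ge V_{N2}\ge\max(V_{R2},V_{R3})\ge V_{N3}. \tag{8}$$
*If $N\ge3$, then $V_{N2}>V_{R2}$ unless the proposals coincide almost everywhere on $\{u\ne0\}$.*

The chain (8) contains both Theorem 2 and Theorem 3 of Mukerjee and Elvira (2022). A quantitative form of their Theorem 3 follows as well. Step 2 in the proof of our Theorem 1 gives $h-h_N\le(h_1-h_N)/2$, which is also a consequence of Popoviciu's inequality for convex functions (see Bencze and Popovici, 2008). Hence
$$V_{R2}-V_{R3}\;\le\;\theta_N(V_{N2}-V_{R3})\;\le\;(1-1/N)^{N-1}(V_{R1}-V_{R3}).$$
The last constant is familiar from the comparison of the $N$th power of an arithmetic mean with the product and the mean of the $N$th powers; see Wen et al. (2009) for inequalities of that kind.

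Two limits of our results should be noted. For $N\ge3$, we have determined the best upper constant in (6) only to within $1/\{4(N-1)\}$. Also, Theorem 2 bounds $V_{R2}$ from above, and so does not address the lower bound by $V_{N3}$ discussed at the end of Mukerjee and Elvira (2022).

## Appendix: Proofs of theorems

***Proof of Theorem 1.***

<u>Step 1</u> (vectors with $N-1$ equal entries) For $0<d\le1$, let $a=N-(N-1)d$ and $r^{(d)}=(d,\dots,d,a)$. This vector has arithmetic mean 1. A random subset of size $N-l$ misses the last index with probability $l/N$, and otherwise the corresponding entries add up to $N-ld$. Therefore
$$h_{N-l}(r^{(d)})-1=\frac{l}{Nd}+\frac{(N-l)^2}{N(N-ld)}-1=\frac{l(1-d)^2}{d(N-ld)},\qquad l=0,\dots,N-1.$$
So, at $r^{(d)}$,
$$h_1-1=\frac{(N-1)(1-d)^2}{ad},\qquad \frac1{h_1}=\eta_N(d),\qquad h-1=\rho_N(d)(h_1-1). \tag{A.1}$$
By (4), $\rho_N$ is nonincreasing, and
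$$0\le\rho_N(d)\le\rho_N(0)=\tfrac12,\qquad d\le\eta_N(d)\le\min\Big\{1,\;d+\frac d{N-1}\Big\}. \tag{A.2}$$
In particular, $b_N\le3/4$.

<u>Step 2</u> (extremality of these vectors) We show that for every positive vector $r$ with arithmetic mean 1, there is $d\in(0,1]$ such that
$$1/h_1(r)=\eta_N(d),\qquad h(r)-1\le\rho_N(d)\{h_1(r)-1\}. \tag{A.3}$$
For $N=2$ this is (A.1), so let $N\ge3$. The positive vectors with the same arithmetic and harmonic means as $r$ form a compact set. Among the maximizers of $h$ on this set, choose one whose entries have the smallest product. By (A.1), it suffices to show that this vector is a permutation of some $r^{(d)}$.

If it is not, it has three entries $x_1<x_2\le x_3$. Let $\sigma$ be their sum, $\kappa$ the sum of their reciprocals and $p$ their product. They are the roots of
$$P(x)=x^3-\sigma x^2+p(\kappa x-1).$$
Decrease $p$ slightly, keeping $\sigma$ and $\kappa$ fixed. Since $\kappa x_i>1$, the new polynomial is negative at $x_1$ and $x_2$. It remains positive at $(x_1+x_2)/2$ and for large $x$. It therefore has three positive roots, again with sum $\sigma$ and sum of reciprocals $\kappa$. Substituting these for $x_1,x_2,x_3$ keeps the vector in the compact set and lowers its product.

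Group the subsets in (2) according to their part outside these three indices. Up to an additive constant, $h$ is then a positive combination of terms
$$\sum_{i=1}^3\frac1{x_i+s}=-\frac{P'(-s)}{P(-s)}\quad(s\ge0),\qquad \sum_{i=1}^3\frac1{s-x_i}=\frac{P'(s)}{P(s)}\quad(s\ge\sigma),$$
with $s$ free of $p$. These come from subsets containing, respectively, one and two of the three indices. Now
$$\frac{\partial}{\partial p}\frac{P'(x)}{P(x)}=\frac{x\{-2\kappa x^2+(\kappa\sigma+3)x-2\sigma\}}{P(x)^2}.$$
The expression in braces is negative for $x\le0$. For $x\ge\sigma$, it is at most $(3-\kappa\sigma)x-2\sigma$, which is negative because $\kappa\sigma\ge9$. Thus both kinds of terms are nonincreasing in $p$. The new vector is therefore a maximizer with a smaller product, a contradiction. This proves (A.3).

<u>Step 3</u> (a bound on $\Delta$) Put $z_n=\int uq_n/\psi-I$, so that $\sum_nz_n=0$ and $\Delta=N^{-1}\sum_nz_n^2$. On $\{u\neq0\}$, let $r=q/\psi$ and $\eta=1/h_1(r)$. Then
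$$\Delta=\int u\,\frac1N\sum_nz_nr_n=\int u\,\frac1N\sum_nz_n(r_n-\eta),\qquad \frac1N\sum_n\frac{(r_n-\eta)^2}{r_n}=1-\eta.$$
The Cauchy–Schwarz inequality, applied to the sum and then to the integral, gives
$$\Delta^2\le\int\frac{u^2}{\psi}(1-\eta)\cdot\int\frac1N\sum_nz_n^2q_n=\Delta\int\frac{u^2}{\psi}(1-\eta).$$
Since $1-\eta=\eta\{h_1(r)-1\}$, we get
$$\Delta\le\int\frac{u^2}{\psi}\,\eta\,\{h_1(r)-1\}. \tag{A.4}$$

<u>Step 4</u> (the inequalities) By Proposition 1,
$$N(V_{N1}-V_{N3})=\int\frac{u^2}\psi\{h_1(r)-1\}+\Delta,\qquad N(V_{N2}-V_{N3})=\int\frac{u^2}\psi\{h(r)-1\}+\Delta.$$
The lower bound in (6) follows from (3) and $\Delta\ge0$. Next, by (A.4),
$$N\{V_{N2}-V_{N3}-b_N(V_{N1}-V_{N3})\}\le\int\frac{u^2}\psi\Big[h(r)-1+\{(1-b_N)\eta-b_N\}\{h_1(r)-1\}\Big].$$
At each point, (A.3) bounds the expression in square brackets by
$$\{h_1(r)-1\}\big[\rho_N(d)+\eta_N(d)-b_N\{1+\eta_N(d)\}\big]$$
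for some $d$. This is nonpositive by (5), which proves (a).

<u>Step 5</u> (sharpness and the limit) Write $R=(V_{N2}-V_{N3})/(V_{N1}-V_{N3})$. In Example 1, take $\varepsilon=1/2$ and $r=(\delta,1,\dots,1)$, and let $\delta\to0$. Then $h_1(r)\to\infty$, while $h_2(r),\dots,h_N(r)$ and $\Delta$ stay bounded. Hence $R\to1/N$.

Next take $r=r^{(d)}$, with $0<d<1$. By (A.1), $\Delta=(N-1)(1-d)^2=ad\{h_1(r)-1\}$, and so
$$R=\frac{\rho_N(d)+\varepsilon ad}{1+\varepsilon ad}\longrightarrow\frac{\rho_N(d)+d}{1+d}\qquad\text{as }\varepsilon\uparrow1/a.$$
For $N=2$, we have $\rho_2\equiv1/2$, and this limit tends to $3/4$ as $d\to1$. For general $N$, (A.2) gives
$$\frac{\rho_N+\eta_N}{1+\eta_N}-\frac{\rho_N+d}{1+d}=\frac{(1-\rho_N)(\eta_N-d)}{(1+\eta_N)(1+d)}\le\frac{d}{(N-1)(1+d)^2}\le\frac1{4(N-1)}.$$
This proves (b).

Finally, Riemann sums show that, for $0\le d<1$,
$$\rho_N(d)\to(1-d)\int_0^1\frac{s\,ds}{1-sd},$$
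while $\rho_N(1)=O(N^{-1}\log N)\to0$. The limit function is continuous on $[0,1]$ and each $\rho_N$ is monotone, so the convergence is uniform. By (A.2), $\eta_N(d)\to d$ uniformly as well. Evaluating the integral and using (b), we obtain (c). □

***Proof of Theorem 2.*** The main task is to prove that
$$h^*(r)-h_N(r)\le\theta_N\{h(r)-h_N(r)\}\qquad\text{for all }r\in(0,\infty)^N. \tag{A.5}$$
Steps 1–5 reduce (A.5) to vectors whose $N-1$ smallest entries are equal, and Step 6 treats such vectors.

For a positive vector $w$, let $S_m(w^s)$ be the average of $\prod_{i\in b}w_i^s$ over the $m$-element subsets $b$ of its indices, with $S_0=1$. For $y\in(0,\infty)^N$, let
$$F(y)=\frac1N\sum_{k=1}^NS_k(y^{N/k}),\qquad A(y)=\frac1N\sum_{n=1}^Ny_n.$$
Both $F$ and $A^N$ are symmetric and homogeneous of degree $N$. With $y_n(t)=\exp(-tr_n/N)$, the identity $1/x=\int_0^\infty e^{-tx}dt$ gives
$$h(r)=\int_0^\infty F(y(t))\,dt,\qquad h^*(r)=\int_0^\infty A(y(t))^N\,dt. \tag{A.6}$$
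We write $\partial_n=\partial/\partial y_n$, and
$$\omega_k=\frac{2(N-k)}{N(N-1)}\quad(k=1,\dots,N-1),\qquad c(s,v)=\frac{1-v^s}{1-v}\quad(s\ge0,\ 0<v<1).$$
The $\omega_k$ form a probability distribution with mean $(N+1)/3$. The function $c$ is increasing and concave in $s$, with values $0,\,1,\,1+v$ at $s=0,1,2$.

<u>Step 1</u> (a comparison of symmetric means) For $w\in(0,1]^{N-2}$, let
$$\Phi_k=S_{k-1}(w^{N/k})\quad(1\le k\le N-1),\qquad \Gamma_k=S_{k-2}(w^{N/k})\quad(2\le k\le N).$$
Write $w_b=\prod_{i\in b}w_i$. If $|b|=k$, then by the arithmetic mean geometric mean inequality,
$$w_b^{N/(k+1)}\le w_b^{N(k-1)/k^2}=\prod_{i\in b}\big(w_{b\setminus\{i\}}^{N/k}\big)^{1/k}\le\frac1k\sum_{i\in b}w_{b\setminus\{i\}}^{N/k}.$$
Averaging over $b$ shows that $\Phi_k$ is nonincreasing in $k$. This argument does not depend on the length of $w$. Similarly, $w_b^{N/k}\le1/k+(1-1/k)w_b^{N/(k-1)}$ for any $b$ and $k\ge2$. As $\Phi_1=1$, this gives
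$$\Gamma_k\le\frac1k\Phi_1+\Big(1-\frac1k\Big)\Phi_{k-1}. \tag{A.7}$$

Now let $0<v\le1$, and suppose that
$$\alpha_1\ge\dots\ge\alpha_{N-1},\qquad\alpha_1\ge N-1,\qquad\sum_{k=1}^{N-1}\alpha_k\ge\sum_{k=2}^N(k-1)v^{N/k-1}. \tag{A.8}$$
We claim that
$$\sum_{k=1}^{N-1}\alpha_k\Phi_k\ge\sum_{k=2}^N(k-1)v^{N/k-1}\Gamma_k. \tag{A.9}$$
By (A.7), the right side is at most $\sum_{k=1}^{N-1}\beta_k\Phi_k$, where
$$\beta_1=v^{N/2-1}+\sum_{k=3}^N\Big(1-\frac1k\Big)v^{N/k-1}\le N-1,\qquad\beta_k=\frac{k^2}{k+1}v^{N/(k+1)-1}\quad(k\ge2).$$
The total of the $\beta_k$ is the last sum in (A.8). Thus $\alpha_k-\beta_k$ is nonnegative at $k=1$, is nonincreasing for $k\ge2$, and has a nonnegative total. All its partial sums are therefore nonnegative. Since $\Phi_k$ is nonnegative and nonincreasing, summation by parts yields (A.9).

<u>Step 2</u> (a lower bound for an average of the $\Phi_k$) We prove that, for every $N\ge2$ and $w\in(0,1]^{N-2}$,
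$$\sum_{k=1}^{N-1}\omega_k\Phi_k\ge\Big(1-\frac DN\Big)^{N-1},\qquad\text{where }D=\sum_i(1-w_i). \tag{A.10}$$
At $y=(1,v,w)$, direct differentiation gives
$$\begin{aligned}N(N-1)\,\partial_1F&=\sum_{k=1}^{N-1}(N-k)\Phi_k+\sum_{k=2}^N(k-1)v^{N/k}\Gamma_k,\\ N(N-1)\,\partial_2F&=\sum_{k=1}^{N-1}(N-k)v^{N/k-1}\Phi_k+\sum_{k=2}^N(k-1)v^{N/k-1}\Gamma_k.\end{aligned} \tag{A.11}$$
For $v<1$, the inequality $\partial_1F\ge\partial_2F$ is therefore (A.9) with
$$\alpha_k=(N-k)\,c(p_k,v),\qquad p_k=(N-k)/k.$$
The first two conditions in (A.8) are clear. On replacing $k$ by $N+1-k$ in its right side, the third becomes
$$\sum_{k=1}^{N-1}(N-k)\{c(p_k,v)-v^{\gamma_k}\}\ge0,\qquad\gamma_k=\frac{k-1}{N+1-k}. \tag{A.12}$$
To verify this, we first check that
$$c(p_k,v)-v^{\gamma_k}\ge v\min(p_k-1,\,1). \tag{A.13}$$
If $p_k\ge1$, then (A.13) follows from $v^{\gamma_k}\le1$ and the concavity and monotonicity of $c$. If $p_k<1$, then $N+1-k\le k$ and $k-1\ge2k-N>0$, so that $\gamma_k\ge(2k-N)/k=1-p_k$. Hence $v^{\gamma_k}\le v^{1-p_k}\le p_k+(1-p_k)v$, while $c(p_k,v)\ge p_k$ by concavity. So (A.13) holds again.

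In the sum $\sum_k(N-k)\min(p_k-1,1)$, pair each $k<N/2$ with $N-k$. With $p=p_k>1$, the pair contributes
$$k\{p\min(p-1,1)-(p-1)/p\}\ge0.$$
A term with $k=N/2$ is zero. This proves (A.12).

By symmetry and homogeneity, we have shown that $\partial_iF\ge\partial_nF$ for all $n$ whenever $y_i$ is a largest entry of $y$. For such an $i$, Euler's identity $NF=\sum_ny_n\partial_nF$ gives $\partial_iF\ge F/A$, that is, $\partial_i(F/A^N)\ge0$.

Consider the vector with entries $\min(y_n,\tau)$, as $\tau$ rises from $\min_ny_n$ to $\max_ny_n$. Only its largest entries move, so $F/A^N$ is nondecreasing along this path, and it starts at 1. Hence $F\ge A^N$ everywhere, and $\partial_iF\ge A^{N-1}$ at a largest entry.

Now take $y=(1,1,w)$, where $A=1-D/N$. Conditions (A.8) hold for $v=1$ and $\alpha_k=N-k$. So (A.9) and (A.11) give $\sum_k\omega_k\Phi_k\ge\partial_1F\ge A^{N-1}$, which is (A.10).

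<u>Step 3</u> (two auxiliary random variables) Let $Z$ and $K$ have distributions
$$P(Z=N/k)=\omega_k\quad(1\le k\le N-1),\qquad P(K=m)=\binom Nm\frac{m-1}{(N-1)^m}\quad(2\le m\le N).$$
The latter probabilities telescope, giving
$$P(K\ge m)=\binom{N-1}{m-1}(N-1)^{-(m-1)},\qquad m=1,\dots,N. \tag{A.14}$$
In particular, they add up to 1.

Let $\varphi$ be a nondecreasing, continuously differentiable function on $[1,\infty)$, and put $\chi(x)=x^2\varphi'(x)$. We claim that
$$\chi\le\chi(2)\text{ on }[1,2]\ \text{ and }\ \chi\ge\chi(2)\text{ on }[2,4]\quad\Longrightarrow\quad E\varphi(Z)\ge E\varphi(K). \tag{A.15}$$
For $N=2$ we have $Z=K=2$, so let $N\ge3$. Put $\delta(x)=P(Z\ge x)-P(K\ge x)$. Clearly $\delta\le0$ on $[1,2]$.

For an integer $m$ with $3\le m\le N$, let $f=\lfloor N/m\rfloor$, so that $f\ge(N-m+1)/m$. The function $f(2N-f-1)$ is increasing for $f\le N-1$, and $(N+1)/m\le N/2$. Hence
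$$P(Z\ge m)=\frac{f(2N-f-1)}{N(N-1)}\ge\frac{3(N-m+1)}{2m(N-1)}\ge\frac{N-m+1}{(m-1)!\,(N-1)}\ge P(K\ge m).$$
As $K$ is integer valued and at most $N$, it follows that $\delta\ge0$ on $(2,\infty)$.

Next, by (A.14),
$$\int_1^4\frac{P(K\ge x)}{x^2}dx=\frac12+\frac{N-2}{12(N-1)}+\frac{(N-2)(N-3)}{72(N-1)^2}.$$
Also, $\omega_k\le2/N$, and $\sum_{k=1}^{l}(N/4-k)=l(N-2)/4-l^2/2\le(N-2)^2/32$ for every $l\ge0$. Therefore
$$\int_1^4\frac{P(Z\ge x)}{x^2}dx=1-\frac{N+1}{3N}-\sum_{k<N/4}\omega_k\Big(\frac14-\frac kN\Big)\ge\frac12+\frac{N-2}{6N}-\frac{(N-2)^2}{16N^2}.$$
Subtracting, and using $12(N-1)\ge8N$ and $N(N-3)\le(N-1)^2$, we obtain
$$\frac N{N-2}\int_1^4\frac{\delta(x)}{x^2}dx\ge\frac5{48}+\frac1{8N}-\frac1{12}-\frac1{12(N-1)}-\frac{N(N-3)}{72(N-1)^2}\ge\frac1{144}.$$
The signs of $\delta$ now give
$$E\varphi(Z)-E\varphi(K)=\int_1^\infty\chi(x)\frac{\delta(x)}{x^2}dx\ge\chi(2)\int_1^4\frac{\delta(x)}{x^2}dx\ge0,$$
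which proves (A.15).

<u>Step 4</u> (a differential inequality) Let $N\ge3$. We show that
$$(y_1\partial_1-y_2\partial_2)(\theta_NF-A^N)\ge0\qquad\text{if }y_1=\max_ny_n>y_2\ge y_3. \tag{A.16}$$
By homogeneity, take $y=(1,v,w)$, where $w=(z,w')$ and $z\le v<1$. By (A.11),
$$(y_1\partial_1-y_2\partial_2)F=\frac{1-v}2\,\Psi,\qquad\text{where }\Psi=\sum_{k=1}^{N-1}\omega_k\,c(N/k,v)\,\Phi_k.$$
Also, $(y_1\partial_1-y_2\partial_2)A^N=(1-v)A^{N-1}$. Thus (A.16) is equivalent to
$$\Psi\ge\Big(\frac{NA}{N-1}\Big)^{N-1}. \tag{A.17}$$
We consider two cases. Both use Chebyshev's inequality that two nonincreasing functions of a random index have nonnegative covariance.

*Case $v\ge1/2$.* For $\varphi(x)=c(x,v)$, the function $\chi$ is a positive multiple of $x^2v^x$. This is log-concave, increases on $[1,2]$, and satisfies $16v^4\ge4v^2$. Hence (A.15) applies, and by (A.14),
$$\sum_k\omega_k\,c(N/k,v)\ge E\,c(K,v)=\sum_{m=1}^NP(K\ge m)v^{m-1}=\Big(\frac{N-1+v}{N-1}\Big)^{N-1}.$$
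Chebyshev's inequality and (A.10) now give
$$\Psi\ge\Big\{\frac{(N-1+v)(1-D/N)}{N-1}\Big\}^{N-1}.$$
Since $(N-1+v)(1-D/N)\ge N-1+v-D=NA$, (A.17) follows.

*Case $v<1/2$.* Put $D'=\sum_i(1-w_i')$ and, for $k=1,\dots,N-2$,
$$\Phi_k'=S_{k-1}\big((w')^{N/k}\big),\qquad\omega'_k=\frac{2(N-1-k)}{(N-1)(N-2)}.$$
Discarding the subsets that contain the index of $z$ gives $\Phi_k\ge\Phi'_k\,(N-1-k)/(N-2)$. The $\Phi'_k$ are nonincreasing by Step 1. Hence, by Chebyshev's inequality,
$$\Psi\ge\sum_{k=1}^{N-2}\omega'_k\Big(1-\frac kN\Big)c(N/k,v)\,\Phi'_k\ge C\sum_{k=1}^{N-2}\omega'_k\Phi'_k,\qquad C=\sum_{k=1}^{N-2}\omega'_k\Big(1-\frac kN\Big)c(N/k,v).$$
Apply Jensen's inequality, and then (A.10) with $N-1$ in place of $N$. Since $N(N-2)/(N-1)\le N-1$,
$$\sum_k\omega'_k\Phi'_k\ge\Big\{\sum_k\omega'_kS_{k-1}\big((w')^{(N-1)/k}\big)\Big\}^{N/(N-1)}\ge\Big(1-\frac{D'}{N-1}\Big)^{N-1}.$$

It remains to bound $C$. As $s2^{-s}\le1/(e\log2)<3/4$ for $s>0$, we have $v^{N/k}\le3k/(4N)$. Under $\omega'$, the mean of $k/N$ is $1/3$, so the mean of $(k/N)(1-k/N)$ is at most $2/9$. Therefore $(1-v)C\ge\frac23-\frac34\cdot\frac29=\frac12$. Using $1+x\le e^x$ twice, and $z\le v$,
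$$C\ge\frac1{2-2v}\ge e^{2v-1}\ge\Big(\frac{N-2+v+z}{N-1}\Big)^{N-1}.$$
Finally, $v+z<1$ gives
$$(N-2+v+z)\Big(1-\frac{D'}{N-1}\Big)\ge N-2+v+z-D'=NA.$$
Multiplying the two lower bounds yields (A.17).

<u>Step 5</u> (reduction to $N-1$ equal entries) Let $G=\theta_N(h-h_N)-(h^*-h_N)$, so that (A.5) states $G\ge0$. Let $N\ge3$, and suppose that $r_1=\min_nr_n<r_2\le r_3$. The function $h_N$ depends only on $\sum_nr_n$. So, by (A.6) and (A.16),
$$\Big(\frac\partial{\partial r_1}-\frac\partial{\partial r_2}\Big)G=-\int_0^\infty\frac tN\,\big[(y_1\partial_1-y_2\partial_2)(\theta_NF-A^N)\big]_{y=y(t)}\,dt\le0. \tag{A.18}$$
Differentiation under the integral is justified by locally uniform exponential decay.

Given any $r$, hold one largest entry fixed. If the other $N-1$ entries are not all equal, raise the smallest of them at a common rate and lower the largest of them at a common rate, preserving the sum. By symmetry, the derivative of $G$ along this motion is a positive combination of derivatives of the form (A.18), with the fixed entry serving as $r_3$. Hence $G$ does not increase.

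Each time a moving group meets another value, the number of distinct values among these $N-1$ entries falls. After finitely many stages they are all equal. By homogeneity, it therefore suffices to prove (A.5) for
$$r=(1,\dots,1,1+Ns),\qquad s\ge0. \tag{A.19}$$
For $N=2$, every vector is of this form up to order and scale.

<u>Step 6</u> (the remaining case) If $Y\ge0$ has mean 1, then
$$E\frac1{1+sY}-\frac1{1+s}=\frac{s^2}{(1+s)^2}E\{(Y-1)\varphi(Y)\},\qquad\varphi(x)=\frac{x-1}{1+sx}.$$
For the vector (A.19), $h_N=1/(1+s)$, and both $h^*$ and $h$ have the form $E\{1/(1+sY)\}$ with $EY=1$. For $h^*$, the variable $Y$ is binomial with parameters $N$ and $1/N$. For $h$, it equals $N/k$ with probability $k/N^2$, $k=1,\dots,N$, and 0 with probability $(N-1)/(2N)$. Separating the atom at zero and recalling the distributions of $K$ and $Z$, we get
$$\begin{aligned}h^*-h_N&=\frac{s^2}{(1+s)^2}\Big(1-\frac1N\Big)^N\{1+E\varphi(K)\},\\ h-h_N&=\frac{s^2}{(1+s)^2}\,\frac{N-1}{2N}\,\{1+E\varphi(Z)\}.\end{aligned} \tag{A.20}$$
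Here $\chi(x)=(1+s)x^2/(1+sx)^2$ is positive and increasing, so $E\varphi(Z)\ge E\varphi(K)$ by (A.15). Since $\theta_N(N-1)/(2N)=(1-1/N)^N$, this proves (A.5).

<u>Step 7</u> (variances and sharpness) By Propositions 1 and 2 and (A.5),
$$N(V_{R2}-V_{R3})=\int u^2\{h^*(q)-h_N(q)\}-\Delta^*\le\theta_N\int u^2\{h(q)-h_N(q)\}=\theta_NN(V_{N2}-V_{R3}),$$
which is (7).

In Example 1, $\Delta^*$ is free of $\varepsilon$. Take $r$ as in (A.19), with $s>0$, and let $\varepsilon\to0$. By (A.20),
$$\frac{V_{R2}-V_{R3}}{V_{N2}-V_{R3}}\longrightarrow\theta_N\,\frac{1+E\varphi(K)}{1+E\varphi(Z)}.$$
As $s\to\infty$, both expectations tend to zero. Hence $\theta_N$ cannot be decreased.

Lastly, (7) and (3) give
$$V_{N2}-V_{R2}\ge(1-\theta_N)(V_{N2}-V_{R3})\ge\frac{1-\theta_N}{N^2}\int u^2\{h_1(q)-h_N(q)\}\ge0.$$
Together with (1), this yields (8). For $N\ge3$ we have $\theta_N<1$, and $h_1(q)>h_N(q)$ wherever $q_1,\dots,q_N$ are not all equal. The claim of strict inequality follows. □

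## References

Bencze, M. and Popovici, F. (2008). A simple proof of Popoviciu's inequality. *Revue d'Analyse Numérique et de Théorie de l'Approximation* **37**, 127-132.

Cîrtoaje, V. (2007). The equal variable method. *Journal of Inequalities in Pure and Applied Mathematics* **8**(1), Article 15.

Elvira, V., Martino, L., Luengo, D. and Bugallo, M.F. (2019). Generalized multiple importance sampling. *Statistical Science* **34**, 129-155.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13-30.

Klebanov, I., Schillings, C. and Wrischnig, D. (2026). Mixture-weighted ensemble Kalman filter with quasi-Monte Carlo transport. *arXiv*:2601.18992.

Medina-Aguayo, F.J. and Everitt, R.G. (2019). Revisiting the balance heuristic for estimating normalising constants. *arXiv*:1908.06514.

Mukerjee, R. and Elvira, V. (2022). Variance analysis of multiple importance sampling schemes. *arXiv*:2207.04187.

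Owen, A. and Zhou, Y. (2000). Safe and effective importance sampling. *Journal of the American Statistical Association* **95**, 135-143.

Veach, E. and Guibas, L.J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. In: *Proceedings of SIGGRAPH '95*, pp. 419-428.

Wen, J., Cheng, S.S. and Gao, C. (2009). Optimal sublinear inequalities involving geometric and power means. *Mathematica Bohemica* **134**, 133-149.
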